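\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\LL}{{\cal L}}
\newcommand{\PV}{{\rm PV}\!\int}

\title{\bf Linear Normal Mode Spectra in Gaussian \\ and Non-Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal mode spectrum of the Gaussian random matrix ensembles is exactly
linear. We determine how much of this linearity another ensemble can share.
For smooth confining potentials which are analytic near the support of the
level density, asymptotic linearity of the $K_N$ softest of the $N$ modes
forces the potential to be quadratic near that support if and only if $K_N$ is
not $o(N)$. When the density is positive on a single interval and has
square-root edges, we bound the departure from linearity from below by its
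$\chi^2$ distance from the semicircle. In the other direction, we construct an
infinite-dimensional family of uniformly convex, non-Gaussian potentials whose
limiting soft spectrum is exactly $1,2,3,\ldots$. For these potentials, and
for fixed $\beta$ and $k$, the $k$-th largest eigenvalue of the covariance
matrix of the ordered levels also has the Gaussian asymptotics.
\end{abstract}

\section{Introduction}

The eigenvalues of a random matrix behave like charges on a line, held
together by an external potential \cite{dyson}. Small oscillations of the
charges about their most probable positions can be resolved into normal modes.
Andersen, Jackson, and Pedersen \cite{ajp} found that in the Gaussian ensembles
the stiffness of the $k$-th mode is exactly proportional to $k$, from the
softest mode to the hardest. They used this linear spectrum to account for the
logarithmic growth of the number variance. Such growth is not special to a
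quadratic potential, so one may ask whether the linear spectrum is special to
it, and how many modes must be examined in order to tell.

The integer spectrum goes back to work of Calogero and collaborators on the
zeros of Hermite polynomials \cite{ahmed}. It has been extended to other root
systems \cite{cs} and to complex equilibria in the harmonic field \cite{fv}.
For general potentials, the closest work is that of Lambert, Ledoux, and Webb
\cite{llw}. They diagonalised the operator which will describe our soft modes,
and showed that its $k$-th eigenvalue is of order $k$. This operator is a
weighted Dirichlet-to-Neumann map, and our treatment of its high eigenvalues
follows that of the Steklov problem for plane domains \cite{edward,pst}. We know
of no earlier study of the inverse problem for the normal modes. Our models are
the isospectral families of the quantum harmonic oscillator \cite{mt} and of
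Sturm--Liouville operators \cite{pt}. From the latter we take the idea of
fixing the spectrum with the symmetric part of a perturbation while leaving the
antisymmetric part free.

Our aim is to find the exact extent to which the linear spectrum identifies
the Gaussian ensembles, among potentials which are analytic near the support of
the level density. The softest $o(N)$ modes do not identify them, since these
are asymptotically linear for an infinite-dimensional family of potentials. The
softest $\varepsilon N$ modes do, for every $\varepsilon>0$. Behind the second
statement is a lower bound which measures the failure of linearity by the
distance of the level density from a semicircle.

\section{Normal Modes for a General Potential}

We consider ordered levels $\xi_1<\dots<\xi_N$ with joint density proportional
to $e^{-\beta W}$, where $\beta>0$ and
\begin{equation}
W(\xi)=N\sum_i V(\xi_i)-\sum_{i<j}\ln(\xi_j-\xi_i)\ .
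\end{equation}
Let $x_1<\dots<x_N$ be a most probable configuration. If there are several, any
one may be chosen. It satisfies
\begin{equation}\label{equil}
\sum_{j\ne i}\frac1{x_i-x_j}=NV'(x_i)\ .
\end{equation}
The normal modes are the eigenvectors of the Hessian $H$ of $W$ at this point,
\begin{equation}\label{form}
v^THv=\sum_{i<j}\frac{(v_i-v_j)^2}{(x_i-x_j)^2}+N\sum_iV''(x_i)v_i^2\ .
\end{equation}
We denote its eigenvalues by $0\le\lambda_1\le\dots\le\lambda_N$. For
$V=x^2/2$, the matrix $H$ is minus the matrix $C$ of ref.\,\cite{ajp}, and
$\lambda_k=kN$.

Suppose that $V$ is smooth on $\mathbb R$ and that $V(x)/\ln|x|\to\infty$ as
$|x|\to\infty$. The equilibrium measure $\mu$ is the probability measure which
minimises $2\int V\dd\mu-\iint\ln|x-y|\dd\mu\dd\mu$. Let $S$ be its support. We
call $V$ {\it admissible} if it is also real analytic in a neighbourhood of $S$.

We use the following standard facts. The function
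$V(x)-\int\ln|x-y|\dd\mu(y)$ attains its minimum on a compact set
$S^*\supset S$, and this property characterises $\mu$. All the $x_i$ lie in
$S^*$, and $\mu_N=N^{-1}\sum_i\delta_{x_i}$ converges weakly to $\mu$. (See
\cite[Chs.\,I and III]{st}. The use of $N$ in place of $N-1$ in the weight does
not affect the proofs.) Furthermore \cite{dkm}, $\mu$ has the density
\begin{equation}\label{q}
\rho=\frac1\pi\sqrt{q_+}\ ,\qquad
q(x)=2\int\frac{V'(x)-V'(y)}{x-y}\dd\mu(y)-V'(x)^2\ ,
\end{equation}
where $q_+=\max(q,0)$, and
\begin{equation}\label{el}
\PV\frac{\rho(y)}{x-y}\dd y=V'(x)\qquad\mbox{wherever } q(x)>0\ .
\end{equation}

For admissible $V$ the function $q$ is analytic near $S$, so that $S$ is a
finite union of intervals. A {\it cut} is an interval $[a,b]$ such that $q>0$
on $(a,b)$ and $q$ has simple zeros at $a$ and $b$. To a cut we attach the number
\begin{equation}\label{c}
c=\pi\Big/\int_a^b\frac{{\rm d}x}{\sqrt{q(x)}}\ .
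\end{equation}
An admissible potential is {\it regular} if $S$ is a single cut and $S^*=S$.
It is {\it uniformly convex} if $\inf V''>0$. The potential $x^2/2$ has
$q=2-x^2$ and $c=1$.

We now state the results, which are proved in sections 3 to 7. Given integers
$1\le K_N\le N$, we say that the $K_N$ softest modes are asymptotically linear if
\begin{equation}\label{linear}
\max_{1\le k\le K_N}\left|\frac{\lambda_k}{kN}-1\right|\longrightarrow0
\qquad(N\to\infty)\ .
\end{equation}
Any other positive slope can be reduced to $1$ by rescaling $x$.

\begin{theorem}\label{t1}
{\rm(a)} If $\limsup K_N/N>0$, an admissible potential which satisfies
{\rm(\ref{linear})} equals $\frac12(x-x_0)^2+{\rm const}$ in a neighbourhood of
$S$, for some $x_0$.

{\rm(b)} There is an infinite-dimensional family of uniformly convex regular
potentials, none with a semicircular density, each of which satisfies
{\rm(\ref{linear})} whenever $K_N=o(N)$.
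\end{theorem}

The next result gives the lower bound. Its left side equals $1$ for a quadratic
potential. The ratio is read as $+\infty$ if $\lambda_1=0$.

\begin{theorem}\label{t2}
Let $V$ be admissible, with $S$ a single cut, and let $\rho_{\rm sc}$ be the
semicircular probability density with support $S$. Then
\begin{equation}\label{lower}
\liminf_{N\to\infty}\ \max_{1\le k\le N}\frac{\lambda_k}{k\lambda_1}\ \ge\
1+\chi^2\ ,\qquad
\chi^2=\int_S\frac{(\rho-\rho_{\rm sc})^2}{\rho}\dd x\ .
\end{equation}
\end{theorem}

The examples are a special case of a result on prescribed soft spectra.

\begin{theorem}\label{t3}
{\rm(a)} Let $V$ be regular. The limit $\nu_k=\lim_N\lambda_k/N$ exists for each
$k$, and $\nu_k=ck+O(e^{-\sigma k})$ for some $\sigma>0$. If $k\to\infty$ and
$k/N\to0$, then $\lambda_k/(kN)\to c$.

{\rm(b)} For every $\sigma>0$ there is a $\delta>0$ with the following
property. To any real sequences with $|\varepsilon_k|,|b_k|\le\delta
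e^{-\sigma k}$ one can assign a uniformly convex regular potential with $c=1$ and
\begin{equation}
\nu_k=k+\varepsilon_k\qquad\mbox{for all }k\ge1\ .
\end{equation}
The supports are centred at the origin, different sequences $(b_k)$ give
different densities, and the density is not even unless all $b_k$ vanish.
\end{theorem}

Theorem \ref{t1}(b) follows by taking all $\varepsilon_k=0$ and $(b_k)\ne0$.
Indeed, any sequence of indices $k\le K_N=o(N)$ has a subsequence which is
constant or tends to infinity, and Theorem \ref{t3}(a) covers both cases.

The examples persist beyond the small amplitude approximation.

\begin{theorem}\label{t4}
Let $V$ be regular and uniformly convex, and let $\omega_1\ge\dots\ge\omega_N$
be the eigenvalues of $D_{ij}={\rm Cov}(\xi_i,\xi_j)$. For fixed $\beta>0$ and
fixed $k$, one has $\beta N\omega_k\to1/\nu_k$.
\end{theorem}

Below, $C$ denotes a constant independent of $N$, which may change from line to
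line.

\section{Counting the Modes for Finite $N$}

Let $n(E)$ be the number of $k$ with $\lambda_k\le NE$. For $y>0$ define
\begin{equation}
\phi_t(y)=\frac{1-\sqrt{(1-2t/y)_+}}{t}\quad(t>0)\ ,\qquad\phi_0(y)=\frac1y\ .
\end{equation}
This is continuous in $(t,y)$. We shall show that
\begin{equation}\label{weyl}
\frac{n(E)}{E}\longrightarrow\int\phi_t(q(x))\rho(x)\dd x
\qquad\mbox{when } E\to\infty\ ,\ \frac EN\to t\in[0,\infty)\ .
\end{equation}
Here $V$ is any admissible potential if $t>0$, and any regular potential if
$t=0$. For $t=0$ the integral is $1/c$. Taking $E=(1\pm\varepsilon)ck$ then
gives the last statement of Theorem \ref{t3}(a).

\medskip\noindent{\it The spacings.}
Following Stieltjes, put $P(x)=\prod_i(x-x_i)$. Partial fractions and
(\ref{equil}) give $P''/P=2N\sum_iV'(x_i)/(x-x_i)$. Hence $\psi=Pe^{-NV}$ obeys
\begin{equation}
\psi''+N^2q_N\psi=0\ ,\qquad
q_N(x)=2\int\frac{V'(x)-V'(y)}{x-y}\dd\mu_N(y)-V'(x)^2+\frac{V''(x)}N\ .
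\end{equation}
Since $\mu_N\to\mu$, we have $q_N\to q$ in $C^1$ on compact sets. Sturm's
comparison theorem now controls the $x_i$. On an interval where
$0<q^-\le q_N\le q^+$,
\begin{equation}\label{sturm}
\frac{\pi}{N\sqrt{q^+}}\le x_{i+1}-x_i\le\frac{\pi}{N\sqrt{q^-}}\ .
\end{equation}
If this interval has length $d$, it contains at least $Nd\sqrt{q^-}/\pi-1$ of
the points. An interval where $q_N\le0$ contains at most one.

\medskip\noindent{\it Equally spaced points.}
Let $A$ be the matrix on $\mathbb Z$ with quadratic form
$\sum_{i<j}(v_i-v_j)^2/(i-j)^2$, and let $A_m$ be its principal block on the
sites $1,\dots,m$. For $0\le u\le1$, the waves $e^{\pm i\pi uj}$ are
eigenvectors of $A$ with eigenvalue $\tau(u)=\frac12\pi^2u(2-u)$. Restrict $A$
to sequences of period $2m$ with $v_{1-j}=\pm v_j$. In the coordinates
$v_1,\dots,v_m$ the two restrictions are $A^\pm=A_m-\Delta\mp\Gamma$, where
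\begin{equation}
\Delta_{ij}=\sum_{p\ne0}\frac1{(i-j+2mp)^2}\ ,\qquad
\Gamma_{ij}=\sum_{p\in\mathbb Z}\frac1{(i+j-1+2mp)^2}\ .
\end{equation}
Their eigenvectors are $\cos(\pi l(j-\frac12)/m)$ with $0\le l<m$ and
$\sin(\pi l(j-\frac12)/m)$ with $1\le l\le m$, and the eigenvalues are
$\tau(l/m)$. Each term of $\Gamma$ has the form
$(y_i+y_j)^{-2}=\int_0^\infty se^{-sy_i}e^{-sy_j}\dd s$ with
$y_i=|i-\frac12+mp|$, so $\Gamma$ is positive semidefinite. Also
$\|\Delta\|\le3/m$. The $l$-th eigenvalue of $A_m$ therefore lies in
\begin{equation}\label{toeplitz}
\left[\,\tau\Big(\frac{l-1}m\Big)-\frac3m\ ,\
\tau\Big(\frac lm\Big)+\frac3m\,\right]\ .
\end{equation}

\medskip\noindent{\it One interval.}
For $I\subset\mathbb R$, let $H_I$ be the principal block of $H$ on the indices
with $x_i\in I$, and let $n_I(E)$ count its eigenvalues which are at most $NE$.
Take a compact interval $I$ on which $0<q^-<q<q^+$. It contains
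$m\sim N\mu(I)$ points. For large $N$, (\ref{sturm}) holds on a fixed, slightly
larger interval. For a vector $v$ supported on $I$, pairs which leave the
larger interval contribute $O(N)|v|^2$ to (\ref{form}). The corresponding pairs
contribute $O(1/N)|v|^2$ to the form of $A$. The potential term is also
$O(N)|v|^2$. Thus
\begin{equation}
\frac{N^2q^-}{\pi^2}A_m-CN\le H_I\le\frac{N^2q^+}{\pi^2}A_m+CN\ .
\end{equation}
A shift of $E$ by a constant is negligible as $E\to\infty$, so (\ref{toeplitz})
gives
\begin{equation}\label{local}
\mu(I)\phi_t(q^+)\le\liminf\frac{n_I(E)}E\le\limsup\frac{n_I(E)}E
\le\mu(I)\phi_t(q^-)\ .
\end{equation}

\medskip\noindent{\it Adding the intervals.}
If $I_1,\dots,I_p$ are disjoint intervals of this kind, the blocks of $H$ which
connect them have bounded entries, and hence norm $O(N)$. The min-max principle
gives $n(E)\ge\sum_\alpha n_{I_\alpha}(E-C)$. Refining the intervals and
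exhausting $\{q>0\}$ proves the lower half of (\ref{weyl}).

For the upper half we use the localisation formula familiar from Schr\"odinger
operators \cite[Sec.\,3.1]{cfks}. Let $J\subset\{q>0\}$ be a finite union of
compact intervals. Cover $J$ by the interiors of short intervals
$I_1,\dots,I_p$ as above, with arbitrarily small overlaps and overhang, and put
$I_0=\mathbb R\setminus J$. Choose Lipschitz functions $\eta_\alpha$, supported
in $I_\alpha$, with $\sum_\alpha\eta_\alpha^2=1$, and regard them as diagonal
matrices. The entries of $H-\sum_\alpha\eta_\alpha H\eta_\alpha$ are
\begin{equation}
\frac12H_{ij}\sum_\alpha\big(\eta_\alpha(x_i)-\eta_\alpha(x_j)\big)^2=O(1)\ ,
\end{equation}
so its norm is $O(N)$. Since $v\mapsto(\eta_\alpha v)_\alpha$ is an isometry,
$n(E)\le\sum_{\alpha=0}^pn_{I_\alpha}(E+C)$. By (\ref{local}), it remains to
make $\limsup n_{I_0}(E+C)/E$ small by the choice of $J$. For $t>0$, counting
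the points in $I_0$ bounds it by $\mu(I_0)/t$, which suffices.

\medskip\noindent{\it The edges.}
For $t=0$ and $V$ regular, take $J=[a+\delta,b-\delta]$. We describe the edge
$a$; the other is the same. For large $N$, $q_N$ has a zero $a_N\to a$, and
$q_N'$ has a positive lower bound on a fixed neighbourhood of $a$. At most one
point lies to the left of $a_N$. Cover $[a_N,a+\delta]$ by the cells
\begin{equation}
\big[\,a_N+l^2h^2,\ a_N+(l+1)^2h^2\,\big)\ ,\qquad0\le l\le\sqrt{2\delta}/h\ .
\end{equation}
Cell $l$ has length $d_l=(2l+1)h^2$. On its right half, $q_N$ is at least a
constant times $(l+1)^2h^2$. If it contains $m_l\ge1$ points, Sturm's theorem
gives $2m_l\ge m_l+1\ge c_1Nd_l(l+1)h$, with $c_1>0$ independent of small
$\delta$. For a vector whose sum over the cell is zero,
\begin{equation}\label{cell}
\sum_{i<j\ {\rm in\ cell}}\frac{(v_i-v_j)^2}{(x_i-x_j)^2}
\ge\frac{m_l}{d_l^2}\sum_{i\ {\rm in\ cell}}v_i^2\ ,
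\end{equation}
and $m_l/d_l^2\ge c_1N/(4h)$. Choose $h=c_1/(8E)$. A vector supported on $I_0$
which has zero sum on every cell, and vanishes at the at most two remaining
points, then satisfies $v^THv\ge N(2E-C)|v|^2$. These are $O(\sqrt\delta E+1)$
linear conditions. Hence $\limsup n_{I_0}(E+C)/E=O(\sqrt\delta)$, and
(\ref{weyl}) is proved.

\section{The Large-$N$ Limit of the Soft Modes}

We identify a function $v$ with the vector $v_i=v(x_i)$, and write
$\|\cdot\|_N$ and $\|\cdot\|$ for the norms of $L^2(\mu_N)$ and $L^2(\mu)$. For
smooth $v$ define
\begin{equation}
\LL v(x)=(V'v)'(x)-\int v[x,x,y]\dd\mu(y)\ ,
\end{equation}
where $v[x,x,y]=\big(v(y)-v(x)-v'(x)(y-x)\big)/(y-x)^2$ is smooth in $(x,y)$.
Equation (\ref{equil}) gives
\[
N^{-1}(Hv)_i=(V'v)'(x_i)-N^{-1}\sum_{j\ne i}v[x_i,x_i,x_j]\ .
\]
Therefore, for every admissible potential,
\begin{equation}\label{consistent}
\max_i\big|N^{-1}(Hv)_i-\LL v(x_i)\big|\longrightarrow0\ .
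\end{equation}
On $\{q>0\}$, eqn.\,(\ref{el}) allows us to write
\begin{equation}\label{hilbert}
\LL v(x)=\frac{\rm d}{{\rm d}x}\,\PV\frac{v(y)\rho(y)}{x-y}\dd y\ .
\end{equation}
With $v=f'$, the equation $\LL v=\nu v$ is the derivative of the eigenvalue
equation in \cite[Theorem 1.5]{llw}.

\medskip\noindent{\it The matrix of $\LL$.}
Fix a cut $[a,b]$. Let $X(s)$ solve $2c^2X''=q'(X)$ with $X(0)=b$ and
$X'(0)=0$, so that $c^2X'^2=q(X)$. By (\ref{c}), $X$ is an even analytic
function of period $2\pi$ which decreases from $b$ to $a$ on $[0,\pi]$, and
$X''\ne0$ at both ends. Thus $X(s)=\Phi(\cos s)$, where $\Phi$ is analytic and
$\Phi'>0$ on $[-1,1]$, and
\begin{equation}\label{rhophi}
\rho(\Phi(y))=\frac c\pi\,\Phi'(y)\sqrt{1-y^2}\ .
\end{equation}
With $x=\Phi(y)$ and $y=\cos s$, define
\begin{equation}
e_k(x)=\frac{\sin ks}{\rho(x)}=\frac{\pi\,U_{k-1}(y)}{c\,\Phi'(y)}\ ,
\qquad k\ge1\ ,
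\end{equation}
where $U_{k-1}$ is the Chebyshev polynomial of the second kind. These functions
are analytic on $[a,b]$. We extend them to smooth functions of compact support
which vanish on the rest of $S$. Since $|{\rm d}x|/\rho=\pi\,{\rm d}s/c$, they
form an orthogonal basis of $L^2([a,b],\mu)$ and all have the same norm.

The function
\begin{equation}\label{R}
R(s,t)=\ln\frac{\Phi(\cos s)-\Phi(\cos t)}{\cos s-\cos t}
=\sum_{j,l\in\mathbb Z}R_{jl}\,e^{i(js+lt)}
\end{equation}
is analytic, symmetric, and even in each variable. Its coefficients are real
and decay exponentially in $|j|+|l|$. An integration by parts in
(\ref{hilbert}) gives, on the cut,
\[
\rho\,\LL e_k=\frac c\pi\,\frac{\rm d}{{\rm d}s}\int_0^\pi
k\cos kt\,\ln|X(s)-X(t)|\dd t\ .
\]
Inserting $\ln|\cos s-\cos t|=-\ln2-2\sum_{j\ge1}j^{-1}\cos js\cos jt$, we obtain
\begin{equation}\label{matrix}
\LL e_k=c\sum_{j\ge1}(\Lambda+B)_{jk}\,e_j\ \mbox{ on }[a,b]\ ,\qquad
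\Lambda_{jk}=k\delta_{jk}\ ,\quad B_{jk}=-2jkR_{jk}\ .
\end{equation}

For the rest of this section $V$ is regular. Since $B$ is bounded and
symmetric, $\LL$ is essentially self-adjoint on the span $\cal E$ of the $e_k$
and has compact resolvent. Call its eigenvalues $\nu_1\le\nu_2\le\dots$.
Removing from $B$ all rows and columns of index greater than $k/2$ changes it
by $O(e^{-\sigma k})$ in norm, for some $\sigma>0$. If $k>2\|B\|$, the $k$-th
eigenvalue of $\Lambda+B$ then becomes exactly $k$. Hence
$\nu_k=ck+O(e^{-\sigma k})$.

\medskip\noindent{\it Convergence of the eigenvalues.}
Divide $S$ into cells of equal length $\ell$. Let $\Pi$ denote averaging over
each cell, in $L^2(\mu_N)$ or in $L^2(\mu)$.

\begin{lemma}
Let $\nu_1+\theta>0$, and let $G_N$ be uniformly bounded positive semidefinite
$N\times N$ matrices. Suppose that
\begin{align}
&\|G_N(\LL+\theta)v-v\|_N\to0\quad\mbox{for all }v\in{\cal E}\ ,\label{hypA}\\
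&\lim_{\ell\to0}\ \limsup_{N\to\infty}\|(1-\Pi)G_N(1-\Pi)\|=0\ .\label{hypB}
\end{align}
Then the $k$-th largest eigenvalue of $G_N$ tends to $1/(\nu_k+\theta)$ for
each $k$.
\end{lemma}

To see this, put $G=(\LL+\theta)^{-1}$. The indicator of a cell can be
approximated in $L^2(\mu)$ by functions $(\LL+\theta)v$ with $v\in\cal E$. By
(\ref{hypA}), the matrix elements of $G_N$ between cell indicators converge to
those of $G$. The eigenvalues of $\Pi G_N\Pi$ thus converge to those of
$\Pi G\Pi$. As $\ell\to0$ we have $\|\Pi G\Pi-G\|\to0$, because $G$ is compact.
Finally,
\[
\|G_N-\Pi G_N\Pi\|\le2\|G_N\|^{1/2}\|(1-\Pi)G_N(1-\Pi)\|^{1/2}\ ,
\]
and the lemma follows from (\ref{hypB}).

Now take $\theta=1+\max_S|V''|$ and $G_N=(H/N+\theta)^{-1}\le1$. Equation
(\ref{consistent}) gives both $\LL+\theta\ge1$ and (\ref{hypA}). Since $\rho$
has square-root edges, every cell contains at least $c_2N\ell^{3/2}$ points for
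large $N$, with $c_2>0$ independent of $\ell$. As in (\ref{cell}),
\begin{equation}\label{coercive}
H/N+\theta\ge1+c_2\,\ell^{-1/2}(1-\Pi)\ .
\end{equation}
Inverting this inequality gives (\ref{hypB}). Thus $\lambda_k/N\to\nu_k$, which
completes the proof of Theorem \ref{t3}(a).

\section{The Lower Bound and the Gaussian Ensembles}

By (\ref{weyl}), the numbers $\lambda_k/N^2$ of any admissible potential have
the limiting distribution function
\begin{equation}\label{F}
F(t)=t\int\phi_t(q)\rho\dd x
=\frac1\pi\int_S\Big(\sqrt q-\sqrt{(q-2t)_+}\Big)\dd x\ .
\end{equation}
This is the law of $\frac12q(x)u(2-u)$, where $x$ has density $\rho$ and $u$ is
independent and uniform on $[0,1]$. Since
$\int_0^1(u(2-u))^{-1/2}\dd u=\pi/2$, we obtain the sum rule
\begin{equation}\label{length}
\int_0^\infty t^{-1/2}\dd F(t)=\frac{|S|}{\sqrt2}\ .
\end{equation}
The hard modes therefore measure the length of the support.

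Suppose that $S$ is a single cut with midpoint $x_0$. Then
$v=\rho_{\rm sc}/\rho$ is analytic on $S$. The principal value integral in
(\ref{hilbert}) equals $8(x-x_0)/|S|^2$, so $\LL v=8/|S|^2$ on $S$. Also
$\int v\dd\mu=1$ and $\|v\|^2=1+\chi^2$. Using $v$ as a trial vector and
applying (\ref{consistent}), we find
\begin{equation}\label{softest}
\limsup_{N\to\infty}\frac{\lambda_1}N\le\frac8{|S|^2(1+\chi^2)}\ .
\end{equation}

To prove Theorem \ref{t2}, suppose that the maximum in (\ref{lower}) tends to
$M<\infty$ along a subsequence. By (\ref{softest}),
$\lambda_k\le(\alpha+o(1))kN$ uniformly in $k$, where
$\alpha=8M/(|S|^2(1+\chi^2))$. Thus $F(t)\ge\min(t/\alpha,1)$, and the left side
of (\ref{length}) is at least $2/\sqrt\alpha$. It follows that
$\alpha\ge8/|S|^2$, which is the assertion $M\ge1+\chi^2$.

We turn to Theorem \ref{t1}(a), where nothing is assumed about the shape of
$S$. Pass to a subsequence with $K_N\ge\varepsilon N$. Then (\ref{linear})
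implies
\begin{equation}\label{data}
F(t)=t\quad(0<t<\varepsilon)\ ,\qquad
\lambda_k/N\to k\quad\mbox{for each fixed }k\ .
\end{equation}

\medskip\noindent{\it The support consists of cuts.}
Letting $t\to0$ in $F(t)/t=1$ and using Fatou's lemma, we find
$\int_Sq^{-1/2}\dd x\le\pi$. A multiple zero of $q$ in $S$ would make this
integral diverge. Hence $S$ is a finite disjoint union of cuts.

\medskip\noindent{\it There is only one cut.}
Suppose there are at least two, with constants $c,\tilde c$ and functions
$e_k,\tilde e_k$. On its own cut, $(\LL-ck)e_k$ tends to zero in norm as
$k\to\infty$, by (\ref{matrix}). On any other cut, (\ref{hilbert}) gives
\[
\LL e_k(x)=-\int_a^b\frac{\sin ks(y)}{(x-y)^2}\dd y\ ,
\]
which tends to zero uniformly by the Riemann--Lebesgue lemma. Thus
$\|(\LL-ck)e_k\|\to0$, and likewise for $\tilde e_k$.

By Dirichlet's approximation theorem there are arbitrarily large $k,l$ with
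$|ck-\tilde cl|$ arbitrarily small. Since $e_k$ and $\tilde e_l$ are orthogonal,
we can fix $k,l$ such that $\|(\LL-ck)v\|\le\frac15\|v\|$ on their span. By
(\ref{consistent}), $H/N$ then has two eigenvalues within $\frac14$ of $ck$ for
all large $N$. This contradicts the second part of (\ref{data}).

\medskip\noindent{\it The cut has length $2\sqrt2$.}
Let $2t_*>0$ be the least critical value of $q$ on the cut. For $0<t<t_*$ the
set $\{q>2t\}$ is an interval $(a_t,b_t)$. On it,
$q-2t=(x-a_t)(b_t-x)h_t(x)$, where $h_t>0$ and $a_t,b_t,h_t$ are analytic in
$t$. Mapping this interval affinely to $[-1,1]$ shows that
\[
F'(t)=\frac1\pi\int_{a_t}^{b_t}\frac{{\rm d}x}{\sqrt{q(x)-2t}}
\]
is analytic on $(0,t_*)$. By (\ref{data}) it equals $1$ throughout.

The set $\{q\ge2t_*\}$ is the intersection of these intervals, and it contains
a critical point of $q$ at height $2t_*$. If it had positive length, Fatou's
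lemma would give $F'(t)\to\infty$ as $t\uparrow t_*$. It is therefore a single
point. Hence $2t_*=\max q$ and $F(t_*)=1$. We conclude that $F(t)=\min(t,1)$,
and (\ref{length}) gives $|S|^2=8$.

Now (\ref{softest}) and (\ref{data}) give $1\le1/(1+\chi^2)$, so
$\rho=\rho_{\rm sc}$. By (\ref{el}), $V'(x)=x-x_0$ on $S$, and by analyticity
the same holds near $S$. This proves Theorem \ref{t1}(a).

\section{A Family of Non-Gaussian Ensembles}

To prove Theorem \ref{t3}(b), we first choose $\Phi$ so that $\Lambda+B$ has the
required eigenvalues, and then recover the potential. Constants in this section
depend only on $\sigma$. Put $\Omega(m)=(1+m)^3e^{\sigma m/3}$. For a real
sequence $w=(w_m)_{m\ge1}$ with small norm $\|w\|=\sup_m\Omega(m)|w_m|$, define
\begin{equation}
\Phi_w(\cos s)=\cos s+\sum_{m\ge1}w_m\big(\cos(m+1)s-\cos(m-1)s\big)\ .
\end{equation}
Then $\Phi_w(\pm1)=\pm1$, and $\Phi_w(y)=y+O(\|w\|)$ on a fixed complex
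neighbourhood of $[-1,1]$.

The quotient
\[
\frac{\cos ns-\cos nt}{\cos s-\cos t}
=\frac{\sin\frac n2(s+t)}{\sin\frac12(s+t)}\,
\frac{\sin\frac n2(s-t)}{\sin\frac12(s-t)}
\]
is the sum of $e^{i(js+lt)}$ over those $(j,l)$ for which $|j|+|l|$ is at most
$n-1$ and has the parity of $n-1$. The function (\ref{R}) belonging to $\Phi_w$
is therefore
\begin{equation}\label{diamond}
R=\ln(1+Y)\ ,\qquad Y=\sum_{(j,l)\ne(0,0)}w_{|j|+|l|}\,e^{i(js+lt)}\ .
\end{equation}
To first order, the diagonal element $B_{kk}$ is $-2k^2w_{2k}$. This suggests
solving for the even entries of $w$ and leaving the odd entries free.

\medskip\noindent{\it Estimates for the matrix.}
Give double Fourier series the norm $\|f\|=\sup\Omega(|j|+|l|)|f_{jl}|$, so that
$\|Y\|=\|w\|$. For $n,p\in\mathbb Z^2$, with $|\cdot|$ the $\ell^1$ length,
\[
\frac{\Omega(|n|)}{\Omega(|p|)\,\Omega(|n-p|)}
\le\frac8{(1+|p|)^3}+\frac8{(1+|n-p|)^3}\ .
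\]
The right side is summable in $p$, so $\|fg\|\le C\|f\|\|g\|$. Expanding the
logarithm, we see that $w\mapsto R-Y$ vanishes at $0$ and has Lipschitz constant
$Cr$ on the ball $\|w\|\le r$, for small $r$.

Let $w,w'$ lie in this ball, put $\dot B=B(w')-B(w)$, and let $\delta_k$ be the
$k$-th unit vector of $\ell^2$. Then
$|\dot B_{jk}|\le C\|w'-w\|\,jk/\Omega(j+k)$. Since
$\Omega(j+k)\ge e^{\sigma j/3}\Omega(k)$, we have
\begin{equation}\label{columns}
\|\dot B\|\le C\|w'-w\|\ ,\qquad
\|\dot B\delta_k\|\le C\|w'-w\|\frac k{\Omega(k)}\ .
\end{equation}
On the diagonal,
\begin{equation}\label{diagonal}
\big|\dot B_{kk}+2k^2(w'_{2k}-w_{2k})\big|\le
Cr\|w'-w\|\frac{k^2}{\Omega(2k)}\ .
\end{equation}

\medskip\noindent{\it Estimates for the eigenvalues.}
Let $B$ be any matrix on the segment from $B(w)$ to $B(w')$. As $B(0)=0$,
eqn.\,(\ref{columns}) gives $\|B\delta_k\|\le Crk/\Omega(k)$ and, for small $r$,
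$\|B\|\le\frac14$. The $k$-th eigenvalue $\nu_k$ of $\Lambda+B$ is then simple
and within $\frac14$ of $k$. Write its unit eigenvector as
$u=\alpha\delta_k+u^\perp$ with $u^\perp\perp\delta_k$. The compression of
$\Lambda+B-\nu_k$ to the complement of $\delta_k$ has an inverse of norm at
most $2$. Hence $\|u^\perp\|\le2\|B\delta_k\|$.

The derivative of $\nu_k$ along the segment is $\langle u,\dot Bu\rangle$, and
\[
\big|\langle u,\dot Bu\rangle-\dot B_{kk}\big|
\le2\|u^\perp\|\|\dot B\delta_k\|+2\|u^\perp\|^2\|\dot B\|
\le Cr\|w'-w\|\frac{k^2}{\Omega(k)^2}\ .
\]
Because $\Omega(2k)\le\Omega(k)^2$, this error is no larger than the one in
(\ref{diagonal}). Integrating along the segment, we obtain
\begin{equation}
\nu_k(w)=k-2k^2\big(w_{2k}+g_k(w)\big)\ ,
\end{equation}
where $g_k(0)=0$ and
\begin{equation}
\sup_k\,\Omega(2k)\,|g_k(w')-g_k(w)|\le Cr\|w'-w\|\ .
\end{equation}

Fix $r$ with $Cr\le\frac12$, and set $w_{2k-1}=b_k$. The equations
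$\nu_k=k+\varepsilon_k$ read
\begin{equation}\label{fixed}
w_{2k}=-\frac{\varepsilon_k}{2k^2}-g_k(w)\ ,\qquad k\ge1\ .
\end{equation}
For small $\delta$ we have $\Omega(2k-1)|b_k|\le r$ and
$\Omega(2k)|\varepsilon_k|/(2k^2)\le r/2$ for all $k$. The right side of
(\ref{fixed}) is then a contraction of the closed ball of radius $r$ in the
even entries. Its fixed point satisfies all the equations at once.

\medskip\noindent{\it The potential.}
Put $\Phi=\kappa\Phi_w$ and define $\rho$ by (\ref{rhophi}) with $c=1$, choosing
$\kappa>0$ so that $\int\rho=1$. The factor $\kappa$ does not change $B$. We have
\[
\rho(x)=\frac{h(x)}\pi\sqrt{\kappa^2-x^2}\ ,\qquad
h(\Phi(y))=\Phi_w'(y)\sqrt{\frac{1-y^2}{1-\Phi_w(y)^2}}\ .
\]
As $\|w\|\to0$, $\kappa\to\sqrt2$ and $h\to1$ uniformly on a fixed complex
neighbourhood of $[-\sqrt2,\sqrt2]$. In this neighbourhood define
\begin{equation}\label{potential}
V'(z)=\int\frac{\rho(y)}{z-y}\dd y+h(z)\sqrt{z^2-\kappa^2}\ ,
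\end{equation}
with the root cut along $[-\kappa,\kappa]$ and asymptotic to $z$. The jumps of
the two terms cancel. Thus $V'$ is analytic, real on the real axis, and
satisfies (\ref{el}).

For $w=0$ one has $V'(z)=z$. Cauchy's formula on a fixed contour around the
support shows that $\frac12\le V''\le2$ near $[-\kappa,\kappa]$, provided $r$
was chosen small enough. Extend $V$ smoothly from such a neighbourhood to
$\mathbb R$, keeping these bounds. The function
$V(x)-\int\ln|x-y|\rho(y)\dd y$ is $C^1$, constant on $[-\kappa,\kappa]$, and
strictly convex on the two remaining half-lines. Hence $\rho$ is the
equilibrium density and $S^*=S=[-\kappa,\kappa]$.

The potential is thus regular and uniformly convex. By (\ref{rhophi}) it has
$c=1$, and the map attached to it in section 4 is $\Phi$. Therefore
$\nu_k=k+\varepsilon_k$. The density determines $\Phi$, and hence $w$ and
$(b_k)$. An even density has an odd $\Phi$, which requires all $b_k=0$. This
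proves Theorem \ref{t3}(b).

\medskip\noindent{\it Two explicit cases.}
One curve of examples can be written down. If
$\Phi(y)=\kappa(y+\gamma)/(1+\gamma y)$ with $\gamma$ small, then $R$ is a
function of $s$ plus a function of $t$. Thus $B=0$ and $\nu_k=k$. Here $h$ is
linear, and (\ref{potential}) shows that $V$ is cubic near $S$.

The second case shows that the softest modes cannot be left out of Theorem
\ref{t1}(a). For small $\gamma\ne0$, define a density by
\[
\rho(y+\gamma y^2)=\frac1\pi\sqrt{2-y^2}\ ,\qquad|y|\le\sqrt2\ .
\]
It is not a semicircle. After a translation, (\ref{potential}) again gives a
uniformly convex regular potential. The sets $\{q>2t\}$ have the same lengths
as in the Gaussian case, so $c=1$ and $F(t)=\min(t,1)$. (This is the classical
shear of a potential well which preserves the period \cite[\S12]{ll}.) By
(\ref{weyl}), $\lambda_k/(kN)\to1$ whenever $k\to\infty$ and $\limsup k/N<1$.

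\section{The Covariance Matrix of the Levels}

We prove Theorem \ref{t4} by applying the lemma of section 4 with $\theta=0$
and $G_N=\beta ND$. Let $V''\ge\gamma>0$, and let $H(\xi)\ge\gamma N$ be the
Hessian of $W$ at $\xi$. By (\ref{consistent}), $\nu_1\ge\gamma$.

We need two known results. The Brascamp--Lieb inequality \cite{bl}, on the
convex set of ordered configurations, states that
\begin{equation}\label{bl}
{\rm Var}\,f\le\beta^{-1}\,\mathbb E\big[\nabla f^TH(\xi)^{-1}\nabla f\big]\ .
\end{equation}
The rigidity theorem \cite[Theorem 2.4]{bey} applies to regular potentials with
$V''$ bounded below. It implies that, for every $\varepsilon>0$ and with
probability tending to one, every $\xi_i$ is within $N^{-2/3+\varepsilon}$ of
the $i/N$ quantile of $\mu$. The $x_i$ also approach these quantiles uniformly,
since they lie in $S$ and $\mu_N\to\mu$. Therefore
\begin{equation}\label{close}
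\max_i|\xi_i-x_i|\to0\quad\mbox{in probability.}
\end{equation}

For linear $f$, (\ref{bl}) gives $G_N\le\mathbb E[NH(\xi)^{-1}]\le1/\gamma$. On
the event $\max_i|\xi_i-x_i|\le\ell$, the argument for (\ref{coercive}) gives
$H(\xi)/N\ge\gamma+\frac19c_2\ell^{-1/2}(1-\Pi)$. The complementary event has
vanishing probability, so (\ref{hypB}) holds.

To verify (\ref{hypA}), take $v\in\cal E$ and set
\[
Z=\frac1N\sum_i\Big(v(\xi_i)\,\partial_iW-\beta^{-1}v'(\xi_i)\Big)\ .
\]
The joint density vanishes when two levels meet, and its gradient is
integrable. Integration by parts thus gives $\mathbb EZ=0$ and
$\beta N\,{\rm Cov}(\xi_i,Z)=\mathbb E\,v(\xi_i)$. After symmetrising the
interaction term, one finds
\[
\partial_iZ=(V'v)'(\xi_i)-\frac1N\sum_{j\ne i}v[\xi_i,\xi_i,\xi_j]
-\frac{v''(\xi_i)}{\beta N}\ .
\]
These derivatives are uniformly bounded. By (\ref{close}),
$\max_i|\partial_iZ-\LL v(x_i)|\to0$ in mean square. For
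$\zeta=Z-\sum_i\LL v(x_i)\xi_i$, eqn.\,(\ref{bl}) then gives
${\rm Var}\,\zeta\to0$. Now
\[
\mathbb E\,v(\xi_i)-(G_N\LL v)_i=\beta N\,{\rm Cov}(\xi_i,\zeta)\ .
\]
By the Cauchy--Schwarz inequality, the right side has squared
$\|\cdot\|_N$ norm at most $\beta^2N\|D\|\,{\rm Var}\,\zeta\to0$. Since
$\mathbb E\,v(\xi_i)-v(x_i)\to0$ uniformly in $i$, (\ref{hypA}) follows. This
proves Theorem \ref{t4}.

\section{Discussion and Conclusions}

For admissible potentials, the soft and hard parts of the normal mode spectrum
carry different information. The hard modes depend only on the lengths of the
sets on which the level density exceeds a given height, see eqn.\,(\ref{F}),
and they fix the length of the support. For a regular potential the soft modes
are governed by the matrix (\ref{matrix}). Near the Gaussian potential they fix
the even entries of $w$ once the odd entries are given. Each part is linear for
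suitable non-Gaussian potentials. Together they single out the semicircle,
because among single cuts of a given length only the semicircle allows
$\lambda_1/N$ to reach $8/|S|^2$, see eqn.\,(\ref{softest}).

This sets the limit for extensions of the linear spectrum of ref.\,\cite{ajp}.
It holds asymptotically, with slope $c$, for every regular potential in the
range $1\ll k\ll N$. It holds for all $k=o(N)$ on an infinite-dimensional
family. No admissible potential with a non-semicircular density has it for all
$k\le\varepsilon N$.

There is also a consequence for the numerical use of normal modes proposed in
ref.\,\cite{ajp}. By Theorems \ref{t3} and \ref{t4}, the limits of all the
numbers $\beta N\omega_k$ can equal $1/k$ in an ensemble which is not Gaussian.
Theorem \ref{t4} concerns fixed $k$ only, and we make no claim about the hard
modes of $D$.

Our construction is local, and the potentials it produces are known to be
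analytic only near the support. We have not determined whether $\nu_k=k$ for all
$k$ is possible for a polynomial of degree four or more, or for an even regular
potential far from the Gaussian one.

\end{document}
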